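\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\epsilon}
\newcommand{\bs}{\bar\sigma}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Samp}{\mathrm{Samp}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\allowdisplaybreaks

\title{Adaptivity without the Polyak--\L{}ojasiewicz Condition:\\
the Cram\'er--Rao Rate for Tame Nonconvex Optimization}
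\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding an $\eps$-stationary point of a smooth nonconvex expectation takes order $\eps^{-3}$ stochastic gradients in the worst case. Estimating the gradient at a single point takes only $\sigma^2/\eps^2$. Stochastic gradient methods are known to reach the faster rate under inequalities of Polyak--\L{}ojasiewicz (PL) type, and to reach its sharp constant at nondegenerate minimizers. We show that neither hypothesis is needed. Under mean-squared smoothness and bounded variance, one variant of \texttt{SARAH}, which knows no problem parameter, finds an $\eps$-stationary point of every \emph{tame} objective with $(\sigma_\star^2+o(1))/\eps^2$ samples. Here $\sigma_\star^2$ is the largest gradient variance at a critical point. Tame objectives include all real-analytic and semialgebraic functions whose gradient stays away from zero at infinity. They may have saddles, spurious local minima and arbitrarily degenerate critical sets. The constant cannot be improved. The same method keeps the rate $\tO(\eps^{-3})$ on all other smooth objectives. Both results follow from an analysis in which the initial function gap is replaced by the measure of the set of near-critical values.
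\end{abstract}

\section{Introduction}

This paper concerns the online problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ \bigl\{f(x)=\E f_\xi(x)\bigr\},
\end{equation}
in which $f$ is smooth, possibly nonconvex, and attains its minimum $f^\star$. An algorithm draws independent samples $\xi_1,\xi_2,\dots$ and evaluates their gradients. Its goal is a point $\hat x$ with $\E\norm{\nabla f(\hat x)}^2\le\eps^2$.

\subsection{The two speeds of stochastic gradient methods}

Variance reduction with the \texttt{SARAH} estimator \cite{sarah} solves \eqref{eq:problem} with $\cO(\eps^{-3})$ samples \cite{spider}. This is optimal in the worst case \cite{arjevani}, and there is a growing literature on reaching it without tuning \cite{storm,stormplus,jiang}. Strongly convex problems are much easier. For them, averaged \texttt{SGD} \cite{ruppert,pj} and \texttt{ROOT-SGD} \cite{root,root2} are asymptotically efficient under suitable regularity: after $N$ samples, the squared gradient is that of a sample mean, $\sigma_\star^2/N$.

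Horv\'ath, Lei, Richt\'arik and Jordan \cite{hlrj} asked for one algorithm that runs at the faster speed whenever the objective allows it. They took the PL inequality $\norm{\nabla f}^2\ge2\mu(f-f^\star)$ as the mark of an easy objective. In the online setting, their \texttt{Q-Geom-SARAH} is guaranteed $\tO(\eps^{-3})$ with or without PL. Their \texttt{E-Geom-SARAH} is guaranteed $\tO(\eps^{-2(1+\delta)})$ with PL and $\tO(\eps^{-4})$ without it. They conjectured that some gap between adaptive and tuned methods must remain.

\subsection{The trouble with nondegeneracy}

The PL inequality is fragile. One saddle point, one non-global local minimum, or one quartic direction at a minimizer destroys it.

Several relaxations have been studied. Fatkhullin et al.\ \cite{pager} assume $f-f^\star\le c\norm{\nabla f}^\alpha$ and obtain a function gap of order $N^{-\alpha/2}$, which corresponds to the rate $\eps^{-2}$. Masiha et al.\ \cite{masiha} prove a local version for runs started near a component of minimizers. Both use schedules that depend on $\alpha$, and both exclude other critical values from the region where the algorithm works. Central limit theorems extend to manifolds of minimizers when the Hessian is nondegenerate in the normal directions \cite{dk}. On general \L{}ojasiewicz landscapes \texttt{SGD} converges \cite{tadic,dk2}, but the known rates deteriorate with the \L{}ojasiewicz exponent.

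\subsection{The case for tame geometry}

The exponent $3$ has a simple origin. Tracking the gradient to accuracy $\eps$ along a path costs order $\eps^{-2}$ samples per unit of length, and a descent path of slope $\eps$ can have length of order $\eps^{-1}$. For analytic and semialgebraic functions, however, bounded gradient trajectories have finite length \cite{kurdyka}. This suggests that the rate $\eps^{-2}$ has little to do with the PL inequality. It also suggests that the cost of tracking should eventually vanish, because the remaining length tends to zero. We prove both statements.

\begin{table}[t]
\centering\scriptsize
\caption{Samples needed for $\E\norm{\nabla f}^2\le\eps^2$ in the online setting, for a fixed problem as $\eps\to0$. The guarantee of PAGER concerns the function gap and is shown for a gap of order $\eps^\alpha$.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|}
\hline
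\textbf{Method} & \textbf{Any smooth objective} & \textbf{Fast rate} & \textbf{Condition for the fast rate}\\
\hline\hline
SPIDER \cite{spider} & $\cO(\eps^{-3})$ & -- & --\\ \hline
Q-Geom-SARAH \cite{hlrj} & $\tO(\eps^{-3})$ & -- & --\\ \hline
E-Geom-SARAH \cite{hlrj} & $\tO(\eps^{-4})$ & $\tO(\eps^{-2(1+\delta)})$ & PL, $L$ known\\ \hline
PAGER \cite{pager} & -- & $\cO(\eps^{-2})$ & $\alpha$-PL, parameters known\\ \hline
ROOT-SGD \cite{root,root2} & -- & $(\sigma_\star^2+o(1))\eps^{-2}$ & strongly convex\\ \hline
\textbf{F-Quota-SARAH} (Theorems \ref{thm:main}, \ref{thm:finite}) & $\tO(\eps^{-3})$ & $(\sigma_\star^2+o(1))\eps^{-2}$ & \textbf{tame, nothing known}\\ \hline
\end{tabular}
\end{table}

\subsection{Contributions}

We introduce \texttt{Quota-SARAH} and prove three results about it; see Table~\ref{tab}.
\begin{itemize}
\item \emph{Efficiency on every tame objective} (Theorem~\ref{thm:main}). From any starting point, and without knowledge of any parameter, the method needs $(\sigma_\star^2+o(1))/\eps^2$ samples. To our knowledge, even the rate $\cO(\eps^{-2})$ was not known for a stochastic gradient method on this class.
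\item \emph{A dimension-free bound for every objective} (Theorem~\ref{thm:finite}). With $L$ and $\sigma$ known, the method needs $\tO\bigl((\sigma^2+\sigma L\ell)/\eps^2\bigr)$ samples, where $\ell$ is a length computed from the near-critical values of $f$. This length is always $\cO(1/\eps)$, and it is bounded for tame and for PL objectives. The tuning-free version has the same dependence on $\eps$.
\item \emph{Optimality} (Section~\ref{sec:lower}). No procedure improves the constant in the first result. The second is tight up to logarithms.
\end{itemize}
In particular, in the online setting the gap conjectured in \cite{hlrj} does not occur in the exponent of $\eps$. On tame problems it does not occur in the leading constant either.

Several ingredients come from earlier work. The estimator is that of \texttt{STORM} \cite{storm}, and our weights become those of \texttt{ROOT-SGD} \cite{root} when every epoch has one step. Normalized steps appear in \cite{spider}. Holding the parameters until a test succeeds goes back to Kesten \cite{kesten}. From \cite{hlrj} we take the tail-randomized output. Their one-epoch bound also has the factor one in front of the variance, which is the starting point for our sharp constant. Near-critical values were studied by Yomdin \cite{yomdin}, and integrating the inverse of the smallest gradient over level sets is the talweg argument of \cite{kurdyka,bdlm}. What we add is the stopping rule for the epochs, and potentials built from near-critical values that remain useful when noise moves $f$ up and down across many critical levels.

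\section{Preliminaries}

\subsection{Notation and assumptions}

The norm is Euclidean, $\wedge$ and $\vee$ are minimum and maximum, $I(\cdot)$ is an indicator, and $\tO$ hides logarithmic factors. We put $\Delta_f=f(x_0)-f^\star$. Stochastic gradients are unbiased. The next two assumptions, which are the ones used in the proofs of \cite{hlrj}, hold throughout.

\begin{assumption}\label{as:smooth}
$\E\norm{\nabla f_\xi(x)-\nabla f_\xi(y)}^2\le L^2\norm{x-y}^2$ for all $x,y$.
\end{assumption}

\begin{assumption}\label{as:var}
$\sigma^2(x):=\E\norm{\nabla f_\xi(x)-\nabla f(x)}^2\le\sigma^2$ for all $x$.
\end{assumption}

By Jensen's inequality, $\nabla f$ is $L$-Lipschitz. The variance at criticality is
\[
\sigma_\star^2=\lim_{\gamma\downarrow0}\ \sup\{\sigma^2(x):\norm{\nabla f(x)}\le\gamma\}\ \le\ \sigma^2 .
\]

\subsection{Near-critical values}

Let $\phi(s)=\inf\{\norm{\nabla f(x)}:f(x)=s\}$, with $\inf\emptyset=\infty$. The set $\{\phi<\gamma\}$ is the image under $f$ of the open set $\{\norm{\nabla f}<\gamma\}$. It is therefore $\sigma$-compact, and $\phi$ is Borel.

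\begin{definition}
The \emph{measure of the $\gamma$-critical values} and the \emph{length at accuracy $\eps$} are
\[
V(\gamma)=\Leb\{s:\phi(s)<\gamma\},\qquad
\ell_\Delta(\eps)=\int_\eps^\infty\frac{V(\gamma)\wedge\Delta}{\gamma^2}\,d\gamma .
\]
\end{definition}

The following properties are immediate; for the last one, substitute $\gamma=\eps y$:
\begin{equation}\label{eq:ell}
\ell_\Delta(\eps)\le\Delta/\eps,\qquad
\ell_{\Delta+a}(\eps)\le\ell_\Delta(\eps)+a/\eps,\qquad
\eps\,\ell_\Delta(\eps)\text{ is nondecreasing in }\eps .
\end{equation}
The sharp constant needs one more assumption, which is used only in Theorem~\ref{thm:main}.

\begin{assumption}\label{as:sard}
There is $G\in(0,\infty)$ with the following properties.
\begin{enumerate}
\item[(a)] $V(\gamma)\le\gamma\rho(\gamma)$ on $(0,G]$, for a nondecreasing function $\rho$ with $\int_0^G\rho(\gamma)\,d\gamma/\gamma<\infty$.
\item[(b)] The variables $\norm{\nabla f_\xi(x)-\nabla f(x)}^2$, for $x$ with $\norm{\nabla f(x)}\le G$, are uniformly integrable.
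\end{enumerate}
\end{assumption}

The PL inequality gives $V(\gamma)\le\gamma^2/(2\mu)$. Part (a) asks for little more than $V(\gamma)=o(\gamma)$, and it does not restrict where the near-critical values lie.

\subsection{Tame objectives}

\begin{definition}
The function $f$ is \emph{tame} if, for some $G_0>0$, the set $\cK=\{\norm{\nabla f}\le G_0\}$ is bounded and the restriction of $f$ to some open ball containing $\cK$ is definable in an o-minimal structure on the real field.
\end{definition}

Definability on balls holds for every real-analytic function, every semialgebraic function, and every function built from semialgebraic pieces, $\exp$ and $\log$ \cite{vdd,vddm}. The set $\cK$ is bounded, for instance, when weight decay is added to a loss with bounded gradient. The definition concerns $f$ only, and not the individual $f_\xi$.

\begin{proposition}\label{prop:tame}
Every tame objective satisfies Assumption~\ref{as:sard}, and $\sigma_\star^2=\max\{\sigma^2(x):\nabla f(x)=0\}$.
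\end{proposition}

\section{Algorithm}

Given $\tau>0$, define
\[
\lambda_j=(\log(ej))^{1/3},\qquad \tau_j=\tau\lambda_j,\qquad \gamma_j=\frac{\tau_j}{\sqrt j},\qquad k_m=\Bigl\lceil\frac m{\lambda_m}\Bigr\rceil\le m .
\]
The thresholds $\gamma_j$ decrease, slightly more slowly than the error of a mean of $j$ samples.

\begin{algorithm}[h]
\caption{Quota-SARAH}
\begin{algorithmic}
\STATE \textbf{Input:} initializer $x_0$, scales $r,\tau>0$, initial batch size $J\ge1$, caps $\{M_j\}$, index $m\ge J$
\STATE $t=J$,\quad $x_J=x_{J+1}=x_0$,\quad $v_J=\frac1J\sum_{i\le J}\nabla f_{\xi_i}(x_0)$
\FOR{$j=J+1,\dots,m+k_m$}
\STATE $Q_j=\emptyset$
\REPEAT
\STATE $t\leftarrow t+1$ and draw $\xi_t$
\STATE $v_t=\frac1j\nabla f_{\xi_t}(x_t)+\bigl(1-\frac1j\bigr)\bigl(v_{t-1}+\nabla f_{\xi_t}(x_t)-\nabla f_{\xi_t}(x_{t-1})\bigr)$
\STATE $x_{t+1}=x_t-\dfrac rj\,\dfrac{v_t}{\norm{v_t}\vee\gamma_j}$
\STATE if $\norm{v_t}\le\gamma_j$, add $t$ to $Q_j$
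\UNTIL{$|Q_j|\ge t/(4j)$ (the quota), or the epoch has made $M_j$ steps}
\STATE if the quota is met, $\tilde x_j=x_s$ with $s$ uniform on $Q_j$; otherwise $\tilde x_j=x_0$
\ENDFOR
\STATE \textbf{Output:} $\hat x_m=\tilde x_{\mathcal R}$, with $\mathcal R$ uniform on $\{m+1,\dots,m+k_m\}$
\end{algorithmic}
\end{algorithm}

A step of epoch $j$ is \emph{quiet} if $\norm{v_t}\le\gamma_j$ and \emph{loud} otherwise. An epoch that ends without meeting its quota is \emph{aborted}. During loud steps the index $j$ stays fixed, so the method travels at constant speed and forgets old samples at a constant rate. When steps are quiet and $t\le4j$, each epoch has one step and all samples receive equal weight. The quota prevents a short run of misleading quiet steps from advancing $j$ after a long period of travel.

Put $\bs=\sigma+Lr$. We consider two versions.
\begin{itemize}
\item \texttt{F-Quota-SARAH} (tuning-free) has $M_j=j^3$ and arbitrary $r,\tau,J$, for example $r=\tau=J=1$.
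\item \texttt{T-Quota-SARAH} (tuned) has $M_j=\infty$ and $\tau\ge15\bs$.
\end{itemize}
The trajectory does not depend on $m$, so a single run serves all accuracies.

Let $T_j$ be the value of $t$ at the end of epoch $j$, with $T_J=J$. Let $m(\eps)$ be the least $m\ge J$ such that $\E\norm{\nabla f(\hat x_{m'})}^2\le\eps^2$ for all $m'\ge m$. The sample complexity $\Samp(\eps)$ is $T_{m+k_m}$ evaluated at $m=m(\eps)$. Each sample is used for at most two gradient evaluations.

\section{Convergence Analysis}

We first bound the length of one epoch by the decrease of a potential, and then derive the complexity bounds. All proofs are in Appendix~\ref{app}.

\subsection{One-epoch analysis}

Write $e_t=v_t-\nabla f(x_t)$. Let $y_j=x_{T_j+1}$ be the point reached by epoch $j$, and let $D_j=T_j-j$ count the steps in excess of one per epoch. For a parameter $\Gamma\in[0,\infty]$, define
\[
\Psi_j(s)=\int_{f^\star}^s\frac{ds'}{(\phi(s')\wedge\Gamma)\vee\gamma_j},\qquad
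H_j=\frac{4j\norm{e_{T_j}}^2}{\tau_j^2}+\frac{D_j}{9j},\qquad
\kappa_j=\frac{12r\bs^2}{j\tau_j^2}.
\]
The potential $\Psi_j$ converts a decrease of $f$ into a distance. Let $j_0$ be the least $j\ge J$ with $\tau_j\ge15\bs$. In the tuned version, $j_0=J$.

\begin{theorem}\label{thm:epoch}
For every $j>j_0$ and every $\Gamma$, epoch $j$ ends almost surely, and
\[
\E\Bigl[\Psi_j(f(y_j))+rH_j+\frac{r\,(D_j-D_{j-1})}{18j}\ \Big|\ \cF_{T_{j-1}}\Bigr]\le\Psi_j(f(y_{j-1}))+rH_{j-1}+\kappa_j ,
\]
where $\cF_t$ is the $\sigma$-field generated by $\xi_1,\dots,\xi_t$.
\end{theorem}

\subsection{Complexity analysis}

The following is our main result.

\begin{theorem}[Efficiency]\label{thm:main}
Let $f$ be tame, or more generally let Assumption~\ref{as:sard} hold. Then both versions of \texttt{Quota-SARAH} satisfy, for every $x_0$,
\[
\lim_{m\to\infty}\frac{\E T_{m+k_m}}m=1,\qquad
\limsup_{m\to\infty}\ m\,\E\norm{\nabla f(\hat x_m)}^2\le\sigma_\star^2 .
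\]
Consequently $\E\,\Samp(\eps)\le(\sigma_\star^2+o(1))/\eps^2$ as $\eps\to0$.
\end{theorem}

The leading term does not involve $L$, $\Delta_f$, the dimension or any \L{}ojasiewicz exponent. Bounds on function values follow whenever the gradient controls them. If $f-f^\star\le c\norm{\nabla f}^\alpha+c'\norm{\nabla f}^2$ with $\alpha\in(1,2]$, then Assumption~\ref{as:sard}(a) holds. Under (b), Jensen's inequality gives $\E f(\hat x_m)-f^\star=\cO(m^{-\alpha/2})$, with no knowledge of $\alpha$. In the PL case the bound is $(\sigma_\star^2+o(1))/(2\mu m)$.

\begin{remark}[Counting gradients]
The factor two between samples and gradient evaluations can be reduced to $1+1/b$. Replace the first term of $v_t$ by $1/j$ times the mean gradient at $x_t$ of $b$ fresh samples, one of which is $\xi_t$. A step then costs $b+1$ evaluations. The proofs bound the two summands of \eqref{eq:zeta} separately, so they apply with $\sigma^2(x)/b$ in place of $\sigma^2(x)$. This gives $\bigl((1+1/b)\sigma_\star^2+o(1)\bigr)/\eps^2$ evaluations.
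\end{remark}

The next theorem uses only Assumptions~\ref{as:smooth} and~\ref{as:var}.

\begin{theorem}[Arbitrary objectives]\label{thm:finite}
\leavevmode
\begin{enumerate}
\item[(a)] For \texttt{T-Quota-SARAH}, put $\Delta=\Delta_f+2r\bs/\sqrt J$ and $S_m=6m\bigl(\lambda_{2m}+3\ell_\Delta(\gamma_{2m})/r\bigr)$. For all $m\ge J$,
\[
\E T_{2m}\le S_m,\qquad \E\norm{\nabla f(\hat x_m)}^2\le\frac{3\tau^2\lambda_m\log(eS_m)}m .
\]
If $r=\sigma/L$, $\tau=30\sigma$, $\eps\le\sigma$ and $J\le\lceil\sigma^2/\eps^2\rceil$, then
\[
\E\,\Samp(\eps)=\tO\Bigl(\frac{\sigma^2+\sigma L\,\ell_\Delta(\eps)}{\eps^2}\Bigr),
\]
where $\tO$ hides universal constants and powers of $\log(e+\sigma/\eps+L\Delta_f/\sigma^2)$.
\item[(b)] For \texttt{F-Quota-SARAH}, $\E\,\Samp(\eps)=\tO\bigl((1+\ell_1(\eps))/\eps^2\bigr)$ as $\eps\to0$, which is always $\tO(\eps^{-3})$. Here the constants depend on the problem and on the inputs.
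\end{enumerate}
\end{theorem}

\begin{remark}[Scope]
The $o(1)$ term in Theorem~\ref{thm:main} depends on the problem, and we give no rate for it. If $\tau$ is far below $\bs$, the analysis starts only at an epoch $j_0$ of order $\exp((15\bs/\tau)^3)$. The finite-sample guarantee is Theorem~\ref{thm:finite}(a), and the run it describes also satisfies Theorem~\ref{thm:main}.
\end{remark}

\subsection{Optimality of the rates}\label{sec:lower}

Fix an $L$-smooth function $F$. Let $f_\xi(x)=F(x)+\langle\xi,x\rangle$ with $\xi\sim N(a,\sigma^2I_d/d)$, where $a\in\R^d$ is unknown. The objective is $f^a=F+\langle a,\cdot\rangle$, and $\sigma_\star=\sigma$. All the $f^a$ are tame if, for example, $F$ is $\norm x^2$ plus an analytic function with bounded Lipschitz gradient. Since Theorem~\ref{thm:main} is a statement about each fixed problem, we give a lower bound of the same kind.

\begin{proposition}\label{prop:lower}
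For each $m$, consider any randomized procedure that knows $F$ and $\sigma$, observes $\xi_1,\xi_2,\dots$ up to an almost surely finite stopping time $N_m$, and returns $\hat x_m$. The set of $a$ for which
\[
\limsup_m\frac{\E_aN_m}m\le1\qquad\text{and}\qquad\limsup_m\ m\,\E_a\norm{\nabla f^a(\hat x_m)}^2<\sigma^2
\]
is meagre in $\R^d$. In particular it contains no ball.
\end{proposition}

Theorem~\ref{thm:finite}(a) is tight as a function of the length. With $J=\lceil\sigma^2/\eps^2\rceil$, it and \eqref{eq:ell} give $\tO((\sigma^2+\sigma L\Lambda)/\eps^2)$ on the class of problems with $\ell_{\Delta_f}(\eps)\le\Lambda$. This class contains every problem with $\Delta_f\le\Lambda\eps$. Arjevani et al.\ \cite{arjevani} prove that, in high dimension and for $\eps\le c\sqrt{L\Delta_f}$, every randomized algorithm making two queries per sample needs $\Omega(\sigma^2/\eps^2+\sigma L\Delta_f/\eps^3)$ samples under Assumptions~\ref{as:smooth} and~\ref{as:var}. Taking $\Delta_f=\Lambda\eps$ gives a matching bound for $\eps\le c^2L\Lambda$. Their oracle is a general unbiased vector field, and our proofs apply to such oracles unchanged.

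\section{Conclusion}

On a tame objective, finding a point with a small gradient costs asymptotically no more samples than estimating the gradient at its noisiest critical point. One tuning-free method achieves this, and it retains the exponent $3$ on every other smooth objective. The property behind the fast rate is that the near-critical values have small measure, and the PL inequality is one special way of ensuring this. We leave open whether the last iterate can be efficient in the same generality.

\appendix
\part*{Appendix}

\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:tame}}

We use three standard facts about o-minimal structures \cite{vdd}.
\begin{itemize}
\item A definable family of nonempty sets has a definable selection.
\item The domain of a definable function of one variable is a finite union of points and of open intervals on which the function is $C^1$ and monotone.
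\item In a definable family of subsets of $\R$, each set is a union of boundedly many points and intervals, whose endpoints depend definably on the parameter.
\end{itemize}

The set $\cK$ is compact, and $\phi\ge G_0$ outside $f(\cK)$. For $s\in f(\cK)$, the infimum defining $\phi(s)$ is attained in $\cK$. Select a definable $\vartheta:f(\cK)\to\cK$ with $f(\vartheta(s))=s$ and $\norm{\nabla f(\vartheta(s))}=\phi(s)$. Its coordinates are bounded and piecewise monotone, so $\int\norm{\vartheta'}<\infty$. Differentiating $f(\vartheta(s))=s$ gives $1\le\phi(s)\norm{\vartheta'(s)}$ at all but finitely many $s$. By Tonelli's theorem,
\[
\int_0^{G_0}\frac{V(\gamma)}{\gamma^2}\,d\gamma\le\int_{f(\cK)}\frac{ds}{\phi(s)}\le\int_{f(\cK)}\norm{\vartheta'(s)}\,ds<\infty .
\]
By the third fact, $V$ is definable on $(0,G_0]$. Hence $\rho(\gamma)=V(\gamma)/\gamma$ is monotone on some interval $(0,G]$ with $G\le G_0$. If it were not nondecreasing there, it would be bounded away from zero near $0$, and the integral would diverge. This proves (a).

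The map $x\mapsto\nabla f_\xi(x)-\nabla f(x)$ is Lipschitz with values in $L^2$. The image of $\cK$ is therefore compact in $L^2$, which implies (b). The same continuity shows that $\sigma^2(x)$ is continuous, and compactness of $\cK$ gives the formula for $\sigma_\star^2$. \qed

\subsection{Proof of Theorem~\ref{thm:epoch}}

From now on the algorithm is run forever. For $t>J$, let $j_t$ be the epoch containing step $t$, and put $w_t=1\wedge(\norm{v_t}/\gamma_{j_t})$. For $t\le J$, put $j_t=t$, $x_t=x_0$ and $w_t=0$, and let $v_t$ be the mean of the first $t$ gradients. The recursion for $v_t$ then holds for all $t\ge1$, and $\norm{x_{t+1}-x_t}=rw_t/j_t$.

Both $j_t$ and $x_t$ are $\cF_{t-1}$-measurable, and each $T_j$ is a stopping time. We write $\E_{t-1}$ for expectation given $\cF_{t-1}$. One-step inequalities between nonnegative quantities are summed up to stopping times by truncation and Fatou's lemma. Define
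\[
z_t=j_te_t\quad(z_0=0),\qquad P_t=j_t\norm{e_t}^2,\qquad \nu_t=\nabla f_{\xi_t}(x_t)-\nabla f(x_t).
\]

\begin{lemma}\label{lem:noise}
We have $z_t=c_tz_{t-1}+\zeta_t$, where $c_t\in[0,1]$ is $\cF_{t-1}$-measurable and
\[
\E_{t-1}\zeta_t=0,\qquad \E_{t-1}\norm{\zeta_t-\nu_t}^2\le L^2r^2w_{t-1}^2,\qquad \E_{t-1}\norm{\zeta_t}^2\le\bs^2 .
\]
Moreover,
\begin{align}
\E_{t-1}\norm{z_t}^2&\le\norm{z_{t-1}}^2+\E_{t-1}\norm{\zeta_t}^2&&(t\ge1),\label{eq:z}\\
\E_{t-1}\bigl[\norm{e_t}^2+P_t\bigr]&\le P_{t-1}+2\bs^2/j_t&&(t\ge2).\label{eq:P}
\end{align}
\end{lemma}

\begin{proof}
For $t=1$, take $\zeta_1=\nu_1$ and $c_1=0$. Let $t\ge2$ and $j=j_t$. The update gives $je_t=(j-1)e_{t-1}+\zeta_t$, with
\begin{equation}\label{eq:zeta}
\zeta_t=\nu_t+(j-1)\bigl(\nabla f_{\xi_t}(x_t)-\nabla f_{\xi_t}(x_{t-1})-\nabla f(x_t)+\nabla f(x_{t-1})\bigr).
\end{equation}
Since $j_{t-1}\ge j-1$, we have $c_t=(j-1)/j_{t-1}\le1$ and $(j-1)\norm{x_t-x_{t-1}}\le rw_{t-1}$. The moment bounds follow from Assumptions~\ref{as:smooth} and~\ref{as:var} and Minkowski's inequality. Orthogonality gives \eqref{eq:z}. Finally, $\norm{e_t}^2+P_t=(j+1)\norm{e_t}^2$, and its conditional mean is at most
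\[
\frac{j+1}{j^2}\bigl((j-1)^2\norm{e_{t-1}}^2+\bs^2\bigr)\le(j-1)\norm{e_{t-1}}^2+\frac{2\bs^2}j .\qedhere
\]
\end{proof}

For a step $t$ of epoch $j>J$, put $h=r/j$ and $b_t=\norm{e_t}+Lh$. Every point $y$ of the segment $[x_t,x_{t+1}]$ satisfies
\begin{equation}\label{eq:segment}
\norm{\nabla f(y)-v_t}\le b_t,\qquad
\langle\nabla f(y),x_{t+1}-x_t\rangle\le\frac{h\,\norm{v_t}\,(b_t-\norm{v_t})}{\norm{v_t}\vee\gamma_j}.
\end{equation}

\begin{lemma}\label{lem:step}
For such a step,
\[
\Psi_j(f(x_{t+1}))-\Psi_j(f(x_t))+\frac h3\,I(t\text{ is loud})\le\frac{2hb_t^2}{\gamma_j^2}.
\]
\end{lemma}

\begin{proof}
Let $u$ be the integrand in the definition of $\Psi_j$. Then $1/(\norm{\nabla f(y)}\vee\gamma_j)\le u(f(y))\le1/\gamma_j$ for every $y$. By Lemma~\ref{lem:chain}, the increment of $\Psi_j\circ f$ is the average of $u(f(y))\langle\nabla f(y),x_{t+1}-x_t\rangle$ over the segment. By \eqref{eq:segment}, it is at most $hb_t^2/(4\gamma_j^2)$.

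This settles quiet steps. It also settles loud steps with $b_t>\gamma_j/2$, because then $h/3\le4hb_t^2/(3\gamma_j^2)$. Suppose finally that the step is loud and $b_t\le\gamma_j/2$. Then the inner product is at most $-h\norm{v_t}/2$, and $u(f(y))\ge2/(3\norm{v_t})$. So the increment is at most $-h/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:epoch}]
By induction, $T_{j-1}$ is finite. We have $h/\gamma_j^2=r/\tau_j^2$ and $b_t^2\le2\norm{e_t}^2+2\bs^2/j$. Lemma~\ref{lem:step} and \eqref{eq:P} therefore give, for every step of epoch $j$,
\begin{equation}\label{eq:drift}
\E_{t-1}\Bigl[\Psi_j(f(x_{t+1}))-\Psi_j(f(x_t))+\frac{4r}{\tau_j^2}(P_t-P_{t-1})+\frac r{3j}I(t\text{ is loud})\Bigr]\le\kappa_j .
\end{equation}

Fix $n\ge1$ and let $T=T_j\wedge(T_{j-1}+n)$. Put $D=T-j$ and $X=D-D_{j-1}$. The interval $(T_{j-1},T]$ contains $X+1$ steps, of which $K$, say, are loud.

The quota was not met before step $T$, so at most $\lceil T/(4j)\rceil$ of these steps are quiet. This number is $1$ if $T\le4j$. If $T>4j$, it is at most $1+T/(4j)\le1+D/(3j)$. In both cases $X\le K+D/(3j)$. Since $j\ge2$,
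\begin{equation}\label{eq:count}
\frac Xj+\frac Dj-\frac{D_{j-1}}{j-1}=\frac Xj+\frac X{j-1}-\frac D{j(j-1)}\le\frac{3X}j-\frac D{j^2}\le\frac{3K}j .
\end{equation}

Sum \eqref{eq:drift} over $(T_{j-1},T]$, and use \eqref{eq:count} and $\tau_{j-1}\le\tau_j$. Conditionally on $\cF_{T_{j-1}}$,
\[
\E\Bigl[\Psi_j(f(x_{T+1}))+\frac{4rP_T}{\tau_j^2}+\frac{rD}{9j}+\frac{rX}{9j}\Bigr]\le\Psi_j(f(y_{j-1}))+rH_{j-1}+\kappa_j(1+\E X).
\]
Because $\tau_j\ge15\bs$, we have $\kappa_j\le r/(18j)$. Move $\kappa_j\E X$ to the left. The resulting bound on $\E X$ does not depend on $n$, so the epoch ends almost surely. Fatou's lemma as $n\to\infty$ completes the proof.
\end{proof}

\subsection{Preparation for the complexity analysis}

The first lemma controls the function values.

\begin{lemma}\label{lem:values}
Let $W_j=f(y_j)-f^\star+r\gamma_jH_j$. Then $W_j$ converges almost surely, $\E W_j$ converges, and $\bar\Delta:=\sup_{j\ge j_0}\E W_j<\infty$. In the tuned version, $\bar\Delta\le\Delta_f+2r\bs/\sqrt J$.
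\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:epoch} with $\Gamma=0$, so that $\gamma_j\Psi_j(s)=s-f^\star$. Multiplying by $\gamma_j\le\gamma_{j-1}$ gives
\[
\E[W_j\mid\cF_{T_{j-1}}]\le W_{j-1}+\gamma_j\kappa_j\le W_{j-1}+\tfrac45r\bs j^{-3/2}\qquad(j>j_0).
\]
In the tuning-free version $T_{j_0}$ is bounded, so $\E W_{j_0}<\infty$. In the tuned version $\E P_J\le\sigma^2$, so $\E W_J\le\Delta_f+\frac4{15}r\bs/\sqrt J$. Thus $W_j+\frac45r\bs\sum_{i>j}i^{-3/2}$ is a nonnegative supermartingale for $j\ge j_0$. All claims follow, using $\sum_{i>J}i^{-3/2}\le2/\sqrt J$ for the last one.
\end{proof}

In particular, $\E H_j$, $\E T_j$ and $\E\Psi_j(f(y_j))$ are finite. Summing Theorem~\ref{thm:epoch} gives, for $j_0\le m\le n$,
\begin{equation}\label{eq:telescope}
\begin{split}
r\E H_n+\frac{r\,\E(D_n-D_m)}{18n}\le{}&r\E H_m+\E\Psi_m(f(y_m))-\E\Psi_n(f(y_n))\\
&+\sum_{j=m+1}^n\Bigl(\kappa_j+\E(\Psi_j-\Psi_{j-1})(f(y_{j-1}))\Bigr).
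\end{split}
\end{equation}
The identity $1/(a\vee\gamma_j)=\int_{\gamma_j}^\infty I(a<\gamma)\gamma^{-2}d\gamma$ gives
\begin{equation}\label{eq:layer}
\Psi_j(s)=\int_{\gamma_j}^\infty\Leb\{s'\in[f^\star,s]:\phi(s')\wedge\Gamma<\gamma\}\,\frac{d\gamma}{\gamma^2}.
\end{equation}
These two formulas control the number of samples.

\begin{lemma}\label{lem:samples}
For $n\ge j_0$,
\[
\frac{\E T_n}n\le1+9\,\E H_{j_0}+\frac{324\,\bs^2}{\tau^2}\lambda_n+\frac{9\,\ell_{\bar\Delta}(\gamma_n)}r .
\]
\end{lemma}

\begin{proof}
Take $\Gamma=\infty$. At $s=f(y_i)$ with $i\ge j_0$, the measure in \eqref{eq:layer} is at most $V(\gamma)\wedge(f(y_i)-f^\star)$. Its mean is thus at most $V(\gamma)\wedge\bar\Delta$. The difference $\Psi_j-\Psi_{j-1}$ is the part of the integral over $[\gamma_j,\gamma_{j-1}]$. Hence
\[
\E\Psi_{j_0}(f(y_{j_0}))+\sum_{j=j_0+1}^n\E(\Psi_j-\Psi_{j-1})(f(y_{j-1}))\le\ell_{\bar\Delta}(\gamma_n).
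\]
Comparison with an integral gives $\sum_{j=2}^n1/(j\lambda_j^2)\le3\lambda_n$. Insert both bounds in \eqref{eq:telescope} with $m=j_0$, and use $T_n/n\le1+9H_n$.
\end{proof}

The last lemma is the source of the sharp constant. It sums the usual descent inequality over quiet steps, with $V(3\gamma_m)$ in place of the function gap. Let $\eta_j=r/(j\gamma_j)$ be the step size of a quiet step. It decreases in $j$, and $\eta_m\le2\eta_{2m}$. Define
\[
\bar e_m=\max_{T_m<t\le T_{2m}}\norm{e_t},\qquad \Omega_m=\{\bar e_m\le\gamma_{2m}/2\}.
\]

\begin{lemma}\label{lem:window}
Let $m\ge J$ satisfy $Lr/m\le\gamma_{2m}/2$. On $\Omega_m$, for every $t'\in(T_m,T_{2m}]$,
\[
\sum_{\substack{T_m<t\le t'\\ t\text{ quiet}}}\eta_{j_t}\Bigl(\norm{\nabla f(x_t)}^2+\tfrac12\norm{v_t}^2-\norm{e_t}^2\Bigr)\le2V(3\gamma_m).
\]
\end{lemma}

\begin{proof}
We may assume $V(3\gamma_m)<\infty$. Let $\Phi(s)=\Leb\{s'\le s:\phi(s')<3\gamma_m\}$. This function is nondecreasing, with values in $[0,V(3\gamma_m)]$. On $\Omega_m$, every step of an epoch $j\in(m,2m]$ has $b_t\le\gamma_{2m}\le\gamma_j$. Also $L\eta_j\le1/2$.

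By \eqref{eq:segment}, a loud step does not increase $f$, so it does not increase $\Phi\circ f$.

Along a quiet step, $\norm{\nabla f}\le2\gamma_m$ by \eqref{eq:segment}. So all values between $f(x_t)$ and $f(x_{t+1})$ lie in $\{\phi<3\gamma_m\}$, and the increment of $\Phi\circ f$ equals that of $f$. By smoothness, it is at most
\[
-\eta_j\langle\nabla f(x_t),v_t\rangle+\frac{L\eta_j^2}2\norm{v_t}^2
=-\frac{\eta_j}2\Bigl(\norm{\nabla f(x_t)}^2+(1-L\eta_j)\norm{v_t}^2-\norm{e_t}^2\Bigr).
\]
The increments of $\Phi\circ f$ over $(T_m,t']$ sum to at least $-V(3\gamma_m)$, which gives the claim.
\end{proof}

Finally, let $\cA_m$ be the event that some epoch in $(m,2m]$ is aborted. It is empty in the tuned version. In both versions, Markov's inequality gives
\begin{equation}\label{eq:abort}
\P(\cA_m)\le\E T_{2m}/m^3 .
\end{equation}

\subsection{Complexity analysis: proof of Theorem~\ref{thm:main}}

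All asymptotic notation refers to $m\to\infty$ for a fixed problem, and $k=k_m$.

\paragraph{Step 1: almost every epoch has one step.}
We prove that
\begin{equation}\label{eq:D}
d_m:=\E D_m/m\to0 .
\end{equation}
By Assumption~\ref{as:sard}(a), $\ell_{\bar\Delta}(0)<\infty$. So Lemma~\ref{lem:samples} gives $\E T_m=\cO(m\lambda_m)$. By \eqref{eq:z},
\[
\E P_{T_m}=\E\norm{z_{T_m}}^2/m\le\bs^2\,\E T_m/m=\cO(\lambda_m).
\]
Hence $\E H_m=d_m/9+o(1)$ and $\gamma_m\E H_m\to0$. By Lemma~\ref{lem:values}, $f(y_m)$ converges in probability and $\E f(y_m)$ converges.

Now take $\Gamma=G$. When $\gamma_j\le G$, formula \eqref{eq:layer} reads
\[
\Psi_j(s)=\frac{s-f^\star}G+\Theta_j(s),\qquad
\Theta_j(s)=\int_{\gamma_j}^G\Leb\{s'\in[f^\star,s]:\phi(s')<\gamma\}\,\frac{d\gamma}{\gamma^2}.
\]
Each $\Theta_j$ is bounded and continuous, and $0\le\Theta_{j+1}-\Theta_j\le\int_{\gamma_{j+1}}^{\gamma_j}\rho(\gamma)\,d\gamma/\gamma$. These bounds are summable, so $\Theta_j$ converges uniformly to a bounded continuous function. It follows that $\E\Psi_m(f(y_m))$ converges.

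Apply \eqref{eq:telescope} with $n=2m$. The difference of the two potentials tends to zero. The sum is at most $12r\bs^2/\tau_m^2+\int_0^{\gamma_m}\rho(\gamma)\,d\gamma/\gamma$, which also tends to zero. Therefore
\[
\frac{d_{2m}}9+\frac{d_{2m}-d_m/2}{18}\le\frac{d_m}9+o(1),\qquad\text{that is,}\qquad d_{2m}\le\tfrac56d_m+o(1).
\]
So $d_m\to0$ along $m=2^ij_0$. Since $D_m$ is nondecreasing, \eqref{eq:D} follows. As $k=o(m)$, this proves the first claim of the theorem.

\paragraph{Step 2: almost every step is short and nearly critical.}
Since $\rho$ is nondecreasing,
\[
\tfrac12\rho(\gamma)\log(1/\gamma)\le\int_\gamma^{\sqrt\gamma}\rho(y)\,\frac{dy}y\to0\qquad(\gamma\to0).
\]
Thus $\rho(3\gamma_m)=o(\lambda_m^{-3})$, and for large $m$
\begin{equation}\label{eq:beta}
\beta_m:=\frac{2V(3\gamma_m)}{\eta_{2m}}\le\frac{12\tau_m^2\,\rho(3\gamma_m)}r=o(1/\lambda_m).
\end{equation}

Let $Z_t=\sum_{i\le t}\zeta_i$. Lemma~\ref{lem:abel}(a) and Doob's inequality give
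\begin{equation}\label{eq:ebar}
\bar e_m\le\frac2m\max_{t\le T_{2m}}\norm{Z_t},\qquad
\E\bar e_m^2\le\frac{16\bs^2\,\E T_{2m}}{m^2}=\cO(1/m).
\end{equation}
Since $m\gamma_{2m}^2\to\infty$, we get $\P(\Omega_m)\to1$.

Fix $g\in(0,G]$. We claim that
\begin{equation}\label{eq:short}
\E\sum_{t\le T_m}\Bigl(w_t^2+I(\norm{\nabla f(x_t)}>g)\Bigr)=o(m).
\end{equation}
By dyadic summation, it suffices to prove this for the sum over $(T_m,T_{2m}]$. That sum has at most $m+D_{2m}$ terms, each at most $2$. We split it into three parts.
\begin{itemize}
\item The complement of $\Omega_m$ contributes at most $2m\P(\Omega_m^c)+2\E D_{2m}=o(m)$.
\item An epoch with $N$ steps has at most $2(N-1)$ loud steps, because an epoch with one step has met its quota. So loud steps contribute at most $4\E D_{2m}=o(m)$.
\item On $\Omega_m$ and for large $m$, quiet steps have $\norm{\nabla f(x_t)}\le2\gamma_m<g$. By Lemma~\ref{lem:window}, they also satisfy
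\[
\sum_{\text{quiet}}w_t^2\le\frac1{\gamma_{2m}^2}\sum_{\text{quiet}}\norm{v_t}^2
\le\frac{2\beta_m+4(m+D_{2m})\bar e_m^2}{\gamma_{2m}^2}
\le\frac{2\beta_m+4m\bar e_m^2}{\gamma_{2m}^2}+D_{2m}.
\]
By \eqref{eq:D}, \eqref{eq:beta} and \eqref{eq:ebar}, the right side has mean $\cO(m/\lambda_m^2)+o(m)=o(m)$.
\end{itemize}
This proves \eqref{eq:short}.

\paragraph{Step 3: the estimator is as accurate as a sample mean.}
The events $\{t\le T_m\}$ and $\{\norm{\nabla f(x_t)}\le g\}$ belong to $\cF_{t-1}$. So Lemma~\ref{lem:noise}, \eqref{eq:D} and \eqref{eq:short} imply
\begin{equation}\label{eq:approx}
\E\sum_{t\le T_m}\bigl\lVert\zeta_t-\nu_tI(t\le m,\ \norm{\nabla f(x_t)}\le g)\bigr\rVert^2=o(m).
\end{equation}
By \eqref{eq:z} and Minkowski's inequality,
\[
\bigl(\E\norm{z_{T_m}}^2\bigr)^{1/2}\le\Bigl(\E\sum_{t\le T_m}\norm{\zeta_t}^2\Bigr)^{1/2}\le\sqrt m\sup_{\norm{\nabla f(x)}\le g}\sigma(x)+o(\sqrt m).
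\]
As $g$ is arbitrary, $\E\norm{z_{T_m}}^2\le(\sigma_\star^2+o(1))m$.

Let $\hat e_m=\max_{T_m<t\le T_{m+k}}\norm{e_t}\le\bar e_m$. Applying Lemma~\ref{lem:abel}(a) from time $T_m$, and then Doob's inequality, gives
\[
m\,(\E\hat e_m^2)^{1/2}\le\bigl(\E\norm{z_{T_m}}^2\bigr)^{1/2}+4\bs\,(k+\E D_{2m})^{1/2}.
\]
The last term is $o(\sqrt m)$. Hence
\begin{equation}\label{eq:sharp}
m\,\E\hat e_m^2\le\sigma_\star^2+o(1).
\end{equation}

We also need that rare events contribute nothing:
\begin{equation}\label{eq:ui}
\P(B_m)\to0\quad\Longrightarrow\quad m\,\E[\bar e_m^2I(B_m)]\to0 .
\end{equation}
Fix $C>0$, and let $Z'$ be the martingale whose increments are the conditionally centered versions of
\[
\nu_tI(t\le2m,\ \norm{\nabla f(x_t)}\le G,\ \norm{\nu_t}\le C).
\]
It has at most $2m$ nonzero increments, each of norm at most $2C$. By the Burkholder--Davis--Gundy inequality, $\E\max_t\norm{Z'_t}^4=\cO(C^4m^2)$. The Cauchy--Schwarz inequality then gives $\E[\max_t\norm{Z'_t}^2I(B_m)]=o(m)$.

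By Assumption~\ref{as:sard}(b), on $\{\norm{\nabla f(x_t)}\le G\}$ we have $\E_{t-1}[\norm{\nu_t}^2I(\norm{\nu_t}>C)]\le\chi(C)$, where $\chi(C)\to0$ as $C\to\infty$. Doob's inequality and \eqref{eq:approx}, used with $2m$ and $g=G$, give
\[
\E\max_{t\le T_{2m}}\norm{Z_t-Z'_t}^2\le16m\chi(C)+o(m).
\]
With the first bound in \eqref{eq:ebar}, we obtain $\limsup_m m\,\E[\bar e_m^2I(B_m)]\le128\chi(C)$. Letting $C\to\infty$ proves \eqref{eq:ui}.

\paragraph{Step 4: the output.}
Let $U_m$ be the mean of $\norm{\nabla f(\hat x_m)}^2$ given all samples, and put $q_j=|Q_j|$. Outside $\cA_m$, we have $q_j=\lceil T_j/(4j)\rceil$ for $j\in(m,2m]$, and
\begin{equation}\label{eq:U}
U_m=\frac1k\sum_{j=m+1}^{m+k}\frac1{q_j}\sum_{t\in Q_j}\norm{\nabla f(x_t)}^2 .
\end{equation}
Put $\bar q_j=\max_{m<i\le j}q_i$ and $\theta=\max_{m<j\le2m}\bar q_j/q_j$. For $m<i\le j\le2m$ we have $T_i/i\le2T_j/j$, so $\theta\le2$.

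The weights $1/\bar q_j$ are nonincreasing and at most $1$. On $\Omega_m\setminus\cA_m$ and for large $m$, Lemmas~\ref{lem:window} and~\ref{lem:abel}(b) therefore give
\[
\sum_{j=m+1}^{m+k}\frac{\eta_j}{\bar q_j}\sum_{t\in Q_j}\norm{\nabla f(x_t)}^2\le2V(3\gamma_m)+k\eta_m\hat e_m^2,
\qquad\text{so}\qquad
U_m\le\theta\Bigl(\frac{\eta_m}{\eta_{m+k}}\hat e_m^2+\frac{\beta_m}k\Bigr).
\]

Let $B_m=\Omega_m^c\cup\{T_{2m}>4m\}$. Then $\P(B_m)\to0$ and $\cA_m\subset B_m$. We distinguish four cases.
\begin{itemize}
\item Outside $B_m$, every $q_j$ equals $1$, so the last bound holds with $\theta=1$.
\item On the rest of $\Omega_m\setminus\cA_m$, it gives $U_m\le4\bar e_m^2+2\beta_m/k$.
\item On $\Omega_m^c\setminus\cA_m$, we have $\gamma_m\le\sqrt2\gamma_{2m}\le3\bar e_m$, so $U_m\le(\gamma_m+\bar e_m)^2\le16\bar e_m^2$.
\item On $\cA_m$, we have $U_m\le\norm{\nabla f(x_0)}^2+2\gamma_m^2+2\bar e_m^2$.
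\end{itemize}
Together these give
\[
U_m\le\frac{\eta_m}{\eta_{m+k}}\hat e_m^2+\frac{2\beta_m}k+16\bar e_m^2I(B_m)+\bigl(\norm{\nabla f(x_0)}^2+2\gamma_m^2\bigr)I(\cA_m).
\]
Since $\eta_m/\eta_{m+k}\to1$, the first term has mean at most $(\sigma_\star^2+o(1))/m$ by \eqref{eq:sharp}. The other three have mean $o(1/m)$, by \eqref{eq:beta}, \eqref{eq:ui} and \eqref{eq:abort} respectively. This proves the second claim. It gives $m(\eps)\le(\sigma_\star^2+o(1))/\eps^2$, and the first claim converts this into the bound on $\E\,\Samp(\eps)$. \qed

\subsection{Complexity analysis: proof of Theorem~\ref{thm:finite}}

Let $j\in(m,2m]$ be an epoch that meets its quota, and let $t\in Q_j$. Then $1/|Q_j|\le4j/T_j\le8m/t$ and $\norm{\nabla f(x_t)}^2\le2\gamma_m^2+2\norm{e_t}^2$. Hence
\[
\E\norm{\nabla f(\hat x_m)}^2\le2\gamma_m^2+\frac{16m}{k_m}\,\E\sum_{T_m<t\le T_{2m}}\frac{\norm{e_t}^2}t+\norm{\nabla f(x_0)}^2\,\P(\cA_m).
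\]
Divide \eqref{eq:P} and \eqref{eq:z} by $t$, use $1/t\le1/(t-1)$, and telescope:
\begin{align*}
\E\sum_{T_m<t\le T_{2m}}\frac{\norm{e_t}^2}t&\le\E\frac{P_{T_m}}{T_m}+\frac{2\bs^2}m\,\E\sum_{t\le T_{2m}}\frac1t,\\
\E\frac{P_{T_m}}{T_m}&=\frac1m\E\frac{\norm{z_{T_m}}^2}{T_m}\le\frac{\bs^2}m\,\E\sum_{t\le T_m}\frac1t .
\end{align*}
By Jensen's inequality, both harmonic sums have mean at most $\log(e\,\E T_{2m})$. Therefore
\begin{equation}\label{eq:error}
\E\norm{\nabla f(\hat x_m)}^2\le2\gamma_m^2+\frac{48\bs^2\lambda_m}m\log(e\,\E T_{2m})+\norm{\nabla f(x_0)}^2\,\P(\cA_m).
\end{equation}

\paragraph{Part (a).}
Here $j_0=J$, $\bs^2/\tau^2\le1/225$, $\E H_J\le4/225$ and $\bar\Delta\le\Delta$. Lemma~\ref{lem:samples} gives $\E T_n\le n(3\lambda_n+9\ell_\Delta(\gamma_n)/r)$, and so $\E T_{2m}\le S_m$. Since $\cA_m=\emptyset$ and $\lambda_m\le\log(eS_m)$, the error bound follows from \eqref{eq:error}.

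Now let $r=\sigma/L$ and $\tau=30\sigma$. By \eqref{eq:ell}, $\log(eS_m)=\cO(\log(em)+\log(e+L\Delta_f/\sigma^2))$. Thus
\[
m(\eps)\le m^\star:=\Bigl\lceil\frac{C\sigma^2}{\eps^2}\log^2\Bigl(e+\frac\sigma\eps+\frac{L\Delta_f}{\sigma^2}\Bigr)\Bigr\rceil
\]
for a universal constant $C$, and $\Samp(\eps)\le T_{2m^\star}$. Again by \eqref{eq:ell},
\[
\ell_\Delta(\gamma_{2m^\star})\le\bigl(1\vee(\eps/\gamma_{2m^\star})\bigr)\ell_\Delta(\eps)=\tO(\ell_\Delta(\eps)).
\]
Substituting this in $S_{m^\star}$ gives the claim.

\paragraph{Part (b).}
Lemma~\ref{lem:samples} and \eqref{eq:ell} give $\E T_{2m}=\cO(m^{3/2})$. So $\P(\cA_m)=\cO(m^{-3/2})$ by \eqref{eq:abort}. By \eqref{eq:error}, the error is $\cO(\lambda_m\log(em)/m)$, and so $m(\eps)=\tO(\eps^{-2})$. We conclude as in (a), using Lemma~\ref{lem:samples} and $\ell_{\bar\Delta}\le(1\vee\bar\Delta)\ell_1$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

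The vector $\hat a=-\nabla F(\hat x_m)$ is an estimator of $a$, and $\nabla f^a(\hat x_m)=a-\hat a$. We combine the van Trees argument \cite{gill} with Baire's theorem. For integers $n\ge1$ and $p\ge2$, let
\[
C_{n,p}=\Bigl\{a:\ \E_aN_m\le(1+\tfrac1p)m\ \text{ and }\ \E_a\norm{\hat a-a}^2\le(1-\tfrac1p)\frac{\sigma^2}m\ \text{ for all }m\ge n\Bigr\}.
\]
The set in the proposition is contained in the union of the $C_{n,p}$. The observed data have likelihood $\prod_{s\le N_m}\varphi(\xi_s-a)$, where $\varphi$ is the density of $N(0,\sigma^2I_d/d)$, with respect to a measure that does not depend on $a$. By Fatou's lemma, both expectations are lower semicontinuous in $a$. So $C_{n,p}$ is closed, and it remains to show that it has empty interior.

Suppose that it contains a ball. Draw $a$ from a density $\pi$ that is the square of a smooth function supported in this ball. Then $\mathcal I=\max_i\int(\partial_i\pi)^2/\pi$ is finite. Fix $m\ge n$. The derivative in $a_i$ of the joint log-density of $a$ and the data is
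\[
Y_i=\frac{\partial_i\pi(a)}{\pi(a)}+\frac d{\sigma^2}\sum_{s\le N_m}(\xi_{s,i}-a_i).
\]
Wald's two identities, applied given $a$, yield $\E Y_i^2\le\mathcal I+d\,\E N_m/\sigma^2$. Integration by parts in $a_i$, with the data fixed, yields $\E[(\hat a_i-a_i)Y_i]=1$; Fubini's theorem applies because both factors are square integrable. By the Cauchy--Schwarz inequality, summed over $i$,
\[
\Bigl(1-\frac1p\Bigr)\frac{\sigma^2}m\ \ge\ \E\norm{\hat a-a}^2\ \ge\ \frac{\sigma^2}{(1+1/p)\,m+\sigma^2\mathcal I/d}.
\]
Letting $m\to\infty$ gives $1-1/p^2\ge1$, a contradiction. \qed

\section{Miscellaneous}

\begin{lemma}\label{lem:chain}
If $u:\R\to\R$ is bounded and Borel and $\psi:[0,1]\to\R$ is $C^1$, then
\[
\int_{\psi(0)}^{\psi(1)}u(s)\,ds=\int_0^1u(\psi(y))\,\psi'(y)\,dy .
\]
\end{lemma}

\begin{proof}
The identity holds for continuous $u$. It is preserved under bounded pointwise limits, so it holds for all bounded Borel $u$.
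\end{proof}

\begin{lemma}\label{lem:abel}
\leavevmode
\begin{enumerate}
\item[(a)] Let $z_t=c_tz_{t-1}+\zeta_t$ with $c_t\in[0,1]$, and let $Z_t=\sum_{i\le t}\zeta_i$. Then, for $s\le t$,
\[
\norm{z_t}\le\norm{z_s}+2\max_{s\le i\le t}\norm{Z_i-Z_s}.
\]
\item[(b)] Suppose that all partial sums of $a_1,\dots,a_n$ are at most $c$, where $c\ge0$. If $1\ge\omega_1\ge\dots\ge\omega_n\ge0$, then $\sum_i\omega_ia_i\le c$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $s<t$. Put $p_i=\prod_{l=i+1}^tc_l$ for $s<i\le t$, and $p_s=0$. Then
\[
z_t=\Bigl(\prod_{l=s+1}^tc_l\Bigr)z_s+\sum_{i=s+1}^t(p_i-p_{i-1})(Z_t-Z_{i-1}),
\]
and the coefficients $p_i-p_{i-1}$ are nonnegative with sum one. For (b), put $\omega_{n+1}=0$. Then $\sum_i\omega_ia_i=\sum_i(\omega_i-\omega_{i+1})(a_1+\dots+a_i)\le\omega_1c\le c$.
\end{proof}

\end{document}
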